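# A Sharp Threshold for Inference in Mixtures of All Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of all trees (MoAT) averages tree-shaped graphical models over every spanning tree. Its likelihood is a determinant, but answering queries requires summing that determinant over the unobserved variables. We show that this task has a sharp computational phase transition. Consider $n$ binary variables with pairwise dependencies of strength $o(1/\log n)$, and let $\lambda$ be the largest sum of squared strengths at a variable. For $\lambda$ bounded below $4/5$, Gibbs sampling has optimal relaxation time under all edge weights and all evidence, and marginals admit a fully polynomial randomized approximation scheme. Above $4/5$, marginals are NP-hard to approximate even within a factor $\exp(n^{\delta})$. For dependencies of small constant strength, we locate a weight-dependent threshold up to a constant factor.

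## 1 INTRODUCTION

Tree-shaped graphical models support exact inference, but each expresses only one sparse dependency structure. The matrix-tree theorem makes it possible to average over all such structures (Meilă and Jaakkola, 2006). Selvam, Zhang and Van den Broeck (2023) developed this average into a strong density estimator, the mixture of all trees (MoAT).

They left open how much of the tractability of trees survives the averaging. Their hardness proof for marginalization uses negative parameters, and they asked about algorithms that exploit the parameter values. Their samplers converge quickly in experiments but have no running-time guarantee.

We identify the parameter values at which approximate inference becomes intractable. The relevant quantity $\lambda$ is essentially the sum of squared correlations at a variable, and its critical value is $4/5$. Two effects produce this number. An observed variable with two possible parents couples them, and such observations can give a variable total coupling $\lambda/4$. A hierarchy of unobserved variables then amplifies this coupling by $1+\lambda+\lambda^2+\cdots$, the variance series of Kesten and Stigum (1966). The two effects reach criticality at

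$$\frac{\lambda}{4}\cdot\frac{1}{1-\lambda}=1 .$$

We turn this mechanism into a hardness proof. Our main work is to show that no choice of weights, tables and evidence does better.

Sharp thresholds are known for two-spin systems of bounded degree (Weitz, 2006; Sly, 2010; Sly and Sun, 2012) and for Ising models with spectral constraints (Eldan et al., 2022; Galanis et al., 2024). These results do not cover MoAT, whose log-likelihood has interactions of all orders. General mixing criteria (Wu, 2006; Anari et al., 2024) do not reach $4/5$ either. They need an interaction matrix of norm below one, and that norm is about $2\sqrt\lambda$ already for a single deep tree. We instead construct a variable elimination order along which the effective interactions stay weak.

Section 2 sets up the model. Section 3 proves hardness above the threshold. Section 4 proves tractability below it and then treats dependencies of constant strength. The longer calculations are in the appendix.

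## 2 MIXTURES OF ALL TREES AS SPIN SYSTEMS

### 2.1 Strength of Dependence

A MoAT model on variables $x_v\in\{\pm1\}$, $v\in V=[n]$, $n\ge3$, has edge weights $w_e\ge0$ and consistent positive marginal tables $P_v,P_{uv}$. All parameters are rational, and the edges of positive weight form a connected graph. Put $z_{uv}=\log\bigl(P_{uv}/(P_uP_v)\bigr)$. Then

$$\Pr(x)\propto \exp(H(x))\prod_vP_v(x_v),\qquad H(x)=\log\sum_T\prod_{e\in T}w_e\exp z_e(x),$$

where $T$ ranges over spanning trees. Write $\mathbb P$ for the law $\mathbb P(T)\propto\prod_{e\in T}w_e$, and let $\kappa_e=\mathbb P(e\in T)$.

**Definition 1.** The *strength* of an edge is $\rho_e=\max|z_e|$. We set

$$\rho=\max_e\rho_e,\qquad \lambda=\max_v\sum_{e\ni v}\rho_e^2,\qquad \Delta=\max_v\sum_{e\ni v}\kappa_e\rho_e^2 .$$

Pairs of weight zero are given $z_e=0$. For fair bits with correlation $r$, the table is $P_{uv}=(1+rx_ux_v)/4$ and the strength is $|r|+O(r^2)$.

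*Evidence* $\mathbf o$ is an assignment to any subset of the variables. The *Gibbs sampler* resamples a uniformly chosen unobserved variable given all the others. Each step takes polynomial time because likelihoods are determinants.

An efficient approximate sampler for all evidence gives a fully polynomial randomized approximation scheme (FPRAS) for $\Pr(\mathbf o)$, by the reduction of Jerrum et al. (1986). One extends $\mathbf o$ a variable at a time by its empirically likelier value. One then divides the exact likelihood of the full assignment by the estimated conditional probabilities.

### 2.2 Derivatives of the Log-Likelihood

Let $K$ be the transfer-current matrix. It is the orthogonal projection onto the column space of the signed edge-vertex incidence matrix, with row $e$ scaled by $\sqrt{w_e}$. By Burton and Pemantle (1993), $K_{ee}=\kappa_e$ and

$$\mathbb P(e,f\in T)=\kappa_e\kappa_f-K_{ef}^2\quad(e\ne f),\qquad \sum_fK_{ef}^2=\kappa_e. \tag{1}$$

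Write $K(z)$ and $\kappa_e(z)$ for these objects under the weights $w_e\exp z_e$. Let $R=\operatorname{diag}(\exp z_e-1)$, and write $K=YY^\top$ with $Y^\top Y=I$. If $\|R\|<1$, then

$$(I+R)^{-1/2}K(z)(I+R)^{-1/2}=Y(I+Y^\top RY)^{-1}Y^\top=\sum_{k\ge0}(-1)^kK(RK)^k. \tag{2}$$

In particular, $\kappa_e(z)$ is within a factor $\exp(2\|z\|_\infty)$ of $\kappa_e$. Unmarked norms are Euclidean or spectral.

Extend each $z_e$ bilinearly to $[-1,1]^2$, which extends $H$ smoothly to $[-1,1]^n$. The value, first derivatives and mixed derivative of $z_e$ are at most $\rho_e$ in absolute value. For $i\ne j$, the chain rule and (1) give

$$\partial_i\partial_jH=\kappa_{ij}(z)\bigl(\partial_i\partial_jz_{ij}+\partial_iz_{ij}\,\partial_jz_{ij}\bigr)-\sum_{e\ni i,\ f\ni j}K_{ef}(z)^2\,\partial_iz_e\,\partial_jz_f. \tag{3}$$

Root $T$ at a fixed vertex. Write $i\to j$ for the event that $j$ is the parent of $i$, and $\kappa_{i\to j}$ for its probability. Then $\kappa_{ij}=\kappa_{i\to j}+\kappa_{j\to i}$ and $\sum_j\kappa_{i\to j}\le1$.

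**Lemma 1.**

(a) For $A\subseteq V$, the matrix $(\kappa_{ij}\rho_{ij})_{i,j\in A}$ has norm at most $2\max_{i\in A}\bigl(\sum_{j\in A}\kappa_{ij}\rho_{ij}^2\bigr)^{1/2}$.

(b) Let $M$ be a symmetric nonnegative matrix on the edges, with row sums $m_e$. The matrix $\bigl(\sum_{e\ni i,f\ni j}M_{ef}\rho_e\rho_f\bigr)_{i,j}$ has norm at most $2\max_i\sum_{e\ni i}m_e\rho_e^2$.

*Proof.* It suffices to test nonnegative vectors $v$. In (a), apply Cauchy–Schwarz to the quadratic form $2\sum_{i,j\in A}\kappa_{i\to j}\,v_i\cdot\rho_{ij}v_j$. In (b), put $u_{ij}=\rho_{ij}(v_i+v_j)$. The quadratic form is $u^\top Mu\le\sum_em_eu_e^2$. ∎

## 3 ON THE HARDNESS OF INFERENCE ABOVE 4/5

**Theorem 1.** For every $\lambda_0>4/5$ there is $\delta>0$ such that approximating $\Pr(\mathbf o)$ within a factor $\exp(n^\delta)$ is NP-hard for MoAT models with $\lambda\le\lambda_0$ and $\rho\le n^{-\delta}$. If the last condition is relaxed to $\rho\le\rho_0$, for any fixed $\rho_0>0$, the factor improves to $\exp(\Omega(n))$.

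Both statements also hold with $\lambda\le\lambda_0$ replaced by $\Delta\le\Delta_0$, for any $\Delta_0>2/3$.

By Section 2.1, none of these classes has an efficient approximate posterior sampler unless NP = RP.

*Proof.* We reduce from MAX-CUT on a cubic graph $G$ with $m$ vertices, which is APX-hard (Alimonti and Kann, 2000). As in Galanis et al. (2024), we join ferromagnetic gadgets by weak antiferromagnetic couplings. Here all couplings must be induced by evidence, and they become supercritical only after amplification.

**Constants.** Choose $\alpha,\beta\in(0,1)$ with $\alpha+\beta>1$ and $\max(\alpha,4\beta)<\lambda_0$. For the statement about $\Delta$, require $\max(\alpha,2\beta)<\Delta_0$ instead. Since $1<1/\beta<1/(1-\alpha)$, after a small perturbation there is $k\ge1$ with

$$\tau:=1+\alpha+\dots+\alpha^{k-1}<1/\beta<\tau+\alpha^k. \tag{4}$$

Let $\eta>0$ be a small constant, let $d,N$ be large, and put $L=Nd^k$. To keep the tables rational, take $\alpha,2\beta,2\eta$ to be squares of rationals and $d,N$ to be perfect squares.

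**The model.** All univariate marginals are uniform.

- For each vertex $a$ of $G$, take a *group* of $N$ complete $d$-ary trees of depth $k$, with correlation $\sqrt{\alpha/d}$ on each edge. Join all roots to one extra vertex, with correlation zero. These edges form the *skeleton* and have weight $n^3$, where $n$ is the final number of variables.
- For every two leaves $i,j$ of the same group, add two new vertices, each joined to $i$ and $j$ by edges of weight 1. Their correlations with $(i,j)$ are $(t,-t)$ and $(-t,t)$, where $t^2=2\beta/L$.
- For every two leaves in groups adjacent in $G$, do the same with correlations $(t',t')$ and $(-t',-t')$, where $t'^2=2\eta/L$.

The evidence sets all the new vertices to $+1$.

We have $n=O(mL^2)$ and $\rho=O(d^{-1/2})$. As $d\to\infty$, the squared strengths sum to at most $\alpha+o(1)$ at a non-leaf of the skeleton, to $4\beta+12\eta+o(1)$ at a leaf, and to $o(1)$ at an observed vertex. So $\lambda\le\lambda_0$ for the first choice of constants.

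Each skeleton edge lies in a cut whose other edges have total weight $O(n)$. By Rayleigh monotonicity it is missing from $T$ with probability $O(n^{-2})$. This holds under the weights $w_e$ and under $w_e\exp z_e(x)$ for every $x$. Conditioning $T$ to contain the skeleton therefore changes $\Pr(\mathbf o)$ by a factor $1+O(1/n)$.

Under this conditioning, each observed vertex independently picks one of its two neighbors uniformly. Thus edges of weight 1 have $\kappa_e=1/2+O(1/n)$, which gives $\Delta\le\Delta_0$ for the second choice of constants.

**The probability of the evidence.** Given the skeleton variables, the two observations attached to $i,j$ have probability

$$\tfrac14\bigl(1-t^2\mathbf 1[x_i\ne x_j]\bigr)\quad\text{or}\quad\tfrac14\bigl(1-t'^2\mathbf 1[x_i=x_j]\bigr).$$

These are proportional to $\exp(\beta'x_ix_j/L)$ and $\exp(-\eta'x_ix_j/L)$, where $\beta'=\beta+O(1/L)$ and $\eta'=\eta+O(1/L)$.

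Let $S_a$ be $d^{-k/2}$ times the sum of the leaves of group $a$. Let $M=\beta'I-\eta'A_G$, where $A_G$ is the adjacency matrix. Up to an explicit factor and the error above, $\Pr(\mathbf o)$ equals

$$\Xi=\mathbb E\exp\bigl(S^\top MS/2N\bigr),$$

with the expectation taken under the tree distribution on the skeleton.

**Lemma 2.** There are constants $\psi_*$ and $h_*>0$ such that, for small $\eta$ and all $d,N$ sufficiently large in terms of $\alpha,\beta,\eta$,

$$\frac1N\log\Xi=m\psi_*+\frac{\eta h_*^2}{\beta^2}\Bigl(2\operatorname{maxcut}(G)-\frac{3m}2\Bigr)+O(\eta^2m).$$

The constants $\psi_*,h_*$ and the implied constant depend only on $\alpha,\beta$.

The proof is in Appendix A.1. Approximating $\Pr(\mathbf o)$ within a factor $\exp(\eta^2Nm)$ now determines $\operatorname{maxcut}(G)$ within $O(\eta m)$. This is NP-hard for small $\eta$, since $\operatorname{maxcut}(G)\ge3m/4$. Taking $d=N=m^2$ proves the first statement. Taking $d,N$ to be large constants proves the second. ∎

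## 4 EFFICIENT INFERENCE BELOW 4/5

**Theorem 2.** For every $\varepsilon\in(0,4/5)$ there are $\zeta,C>0$ with the following property. Suppose a MoAT model has $\lambda\le4/5-\varepsilon$ and $\rho\le\zeta/\log n$. Then, for all evidence, the Gibbs sampler has spectral gap at least $1/(Cn)$. The posterior can be sampled within total variation distance $\delta$ in $O_\varepsilon(n^2+n\log(1/\delta))$ steps, and $\Pr(\mathbf o)$ has an FPRAS.

Sections 4.1–4.3 prove this theorem. Set

$$\gamma=\frac15-\frac\varepsilon8,\qquad D=\frac{32}\varepsilon,$$

and take $\zeta$ sufficiently small in terms of $\varepsilon$. We study $\mu(x)\propto\exp(\theta\cdot x+H(x))$ for arbitrary $\theta\in\mathbb R^n$. Every posterior is a limit of such distributions.

### 4.1 Effective Interactions under Variable Elimination

Define the constants $a_{ij}=\kappa_{ij}\,\partial_i\partial_jz_{ij}$. We first replace $K(z)$ by $K$ in (3).

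**Lemma 3.** There is a symmetric nonnegative matrix $\mathcal R$ with $\|\mathcal R\|=O(\zeta)$ such that, for all $i\ne j$ and $x\in[-1,1]^n$,

$$\Bigl|\partial_i\partial_jH-a_{ij}+\sum_{e\ni i,\ f\ni j,\ e\ne f}K_{ef}^2\,\partial_iz_e\,\partial_jz_f\Bigr|\le\mathcal R_{ij}.$$

Appendix A.2 derives this from the localization of electrical flows.

Let $S$ be an ordered list of distinct vertices, to be summed out in that order, and let $U=V\setminus S$. Write $c\prec j$ if $c\in S$ and $j$ is later in $S$ or lies in $U$. Put $W_c=\{c\}\cup\{j:j\succ c\}$ for $c\in S$, and $W_i=U$ for $i\in U$. We call $U$ and the sets $W_c$ *final segments*.

For a final segment $W$ and $x_W\in[-1,1]^W$, define

$$\Phi_W(x_W)=\log\sum_{x_{V\setminus W}\in\{\pm1\}^{V\setminus W}}\exp(\theta\cdot x+H(x)).$$

Let $\mathbb E_W$ be expectation under the normalized summands. Given the later variables, $x_c$ has mean $\tanh h_c$ and variance $s_c=\operatorname{sech}^2h_c$, where

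$$h_c=\frac12\int_{-1}^1\partial_c\Phi_{W_c}\,dx_c .$$

Summing out $x_c$ averages the mixed derivative in $i,j$ and adds $s_c\,\partial_ih_c\,\partial_jh_c$. Hence, for distinct $i,j\in W$,

$$\partial_i\partial_j\Phi_W=\mathbb E_W\Bigl[\partial_i\partial_jH+\sum_{c\notin W}s_c\,\partial_ih_c\,\partial_jh_c\Bigr]. \tag{5}$$

Tracking Hessians through successive marginalizations is an idea of Otto and Reznikoff (2007). We will need to choose the order adaptively and exploit a cancellation in (5).

Put $b_{ii}=0$ and

$$b_{ij}=\sup\bigl|\partial_i\partial_j\Phi_{W_i\cup W_j}-a_{ij}\bigr|,\qquad \sigma_c=\sup s_c,\qquad m_c=\sup|\tanh h_c|,$$

with suprema over the relevant solid cubes. Then $|\partial_jh_c-a_{cj}|\le b_{cj}$ for $j\succ c$.

Let $\mathcal P_i$ be the set of ordered pairs of edges $(e,f)$, possibly equal, such that $e\ni i$ and at least one of $e,f$ has both endpoints in $W_i$. Define the *load* $\ell_i=\sum_{\mathcal P_i}K_{ef}^2$. A tree has at most $|U|$ edges inside $U$, so (1) gives

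$$\sum_{j\in W_i}\kappa_{ij}\le\ell_i,\qquad\sum_{i\in U}\ell_i\le4\sum_{e\subseteq U}\kappa_e\le4|U|. \tag{6}$$

**Definition 2.** The list $S$ is *good* if every $c\in S$ satisfies

$$\ell_c\le D\qquad\text{and}\qquad\sum_{j\succ c}(|a_{cj}|+b_{cj})\le\tfrac15 .$$

In a good list, each $h_c$ ranges over an interval of length at most $2/5$. Appendix A.3 draws the following consequences.

**Lemma 4.** Let $S$ be good. Then $m_c^2+\frac7{10}\sigma_c^2\le1$ for all $c\in S$. For any final segment $W$ and distinct $c,c'\notin W$,

$$\exp(-4/5)\,\sigma_c\le\operatorname{Var}_W(x_c)\le\sigma_c,\qquad|\operatorname{Cov}_W(x_c,x_{c'})|\le\sigma_c\sigma_{c'}/5 .$$

### 4.2 A Good Elimination Order Exists

For a vector $v\ge0$ and $c\in S$, write

$$A_c=\sum_{j\succ c}|a_{cj}|v_j,\qquad B_c=\sum_{j\succ c}b_{cj}v_j .$$

The next lemma is the main estimate.

**Lemma 5.** Let $S$ be good, and let $v\ge0$ equal 1 on $U$. Then $\sum_{c\in S}A_c^2\le\|v\|^2$ and

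$$2\sum_{c\in S}v_cB_c+\sum_{i,j\in U}b_{ij}\le\gamma\|v\|^2+\sum_{c\in S}\Bigl[\sigma_c(2A_cB_c+B_c^2)-\tfrac14\sigma_c^2A_c^2\Bigr]. \tag{7}$$

The proof is in Appendix A.4. The idea is that an edge can pass influence in two ways. Its presence in $T$ may be uncertain, which matters most when its earlier endpoint is nearly determined. Or that endpoint may fluctuate, which matters most when the edge is surely present. Lemma 4 prevents both effects from being maximal at once, so together they cost only $\rho_e^2/4$.

**Lemma 6.** There is a good list containing all of $V$.

*Proof.* The empty list is good. Suppose $S$ is good and $U\ne\emptyset$. Set $v=1$ on $U$, and define $v_c=5B_c$ backwards along $S$. The bracket in (7) is at most $5B_c^2$, because $\sigma_c\le1$ and $(2B_c-\sigma_cA_c/2)^2\ge0$. Hence

$$\frac25\sum_{c\in S}v_c^2+\sum_{i,j\in U}b_{ij}\le\gamma|U|+\Bigl(\gamma+\frac15\Bigr)\sum_{c\in S}v_c^2 .$$

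Since $\gamma<1/5$, we get $\sum_{i,j\in U}b_{ij}\le\gamma|U|$. By (6), some $c\in U$ satisfies

$$\sum_{j\in U}b_{cj}+\frac{\ell_c}D\le\gamma+\frac4D=\frac15 .$$

Thus $\ell_c\le D$. For small $\zeta$ we also have $\sum_{j\in U}|a_{cj}|\le\rho\ell_c\le\ell_c/D$. Appending $c$ to $S$ changes neither these quantities nor those of earlier vertices, so the longer list is good. ∎

### 4.3 Fast Convergence of Gibbs Sampling

**Lemma 7.** In every posterior, the correlation matrix of the unobserved variables has norm at most $50/\varepsilon$. Its off-diagonal entries are at most $1/2$ in absolute value.

*Proof.* By taking limits in $\theta$, it suffices to treat $\mu$. Fix a good list containing all of $V$. The second claim follows from Lemma 4 with $W=\emptyset$.

For the first claim, let $\varphi=\sum_ig_ix_i$. Let $\delta_j(F)$ be half the largest change in a function $F$ caused by flipping $x_j$. Put $t_c=\delta_c(\mathbb E[\varphi\mid x_{W_c}])$, and $N_{cj}=\sigma_c(|a_{cj}|+b_{cj})$ for $j\succ c$.

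Averaging $F(x_{W_c})$ over $x_c$ substitutes $\tanh h_c$ for $x_c$ in its affine dependence on that variable. This increases $\delta_j(F)$ by at most $\delta_c(F)N_{cj}$. Iterating, and using the martingale decomposition of variance, we obtain

$$t_j\le|g_j|+\sum_{c\prec j}t_cN_{cj},\qquad\operatorname{Var}\varphi\le Q:=\sum_c\sigma_ct_c^2 .$$

Define $v_c=\sigma_c(t_c+A_c+B_c)$ backwards along the list. Then

$$Q=\sum_ct_c\Bigl(v_c-\sum_{j\succ c}N_{cj}v_j\Bigr)\le\sum_j|g_j|v_j. \tag{8}$$

Also $Q=\sum_c(v_c-\sigma_cA_c-\sigma_cB_c)^2/\sigma_c$. Expanding in $B_c$ and applying (7) gives

$$Q+\gamma\|v\|^2\ge\sum_c\Bigl[\frac{(v_c-\sigma_cA_c)^2}{\sigma_c}+\frac{(\sigma_cA_c)^2}4\Bigr]\ge\frac{\|v\|^2}5 .$$

The last step uses $(v-y)^2+y^2/4\ge v^2/5$. It follows that $\|v\|^2\le8Q/\varepsilon$ and

$$\sum_c\frac{v_c^2}{\sigma_c}\le2(Q+\gamma\|v\|^2)+2\sum_cA_c^2\le\frac{22Q}\varepsilon .$$

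Cauchy–Schwarz in (8), followed by Lemma 4, yields

$$Q\le\frac{22}\varepsilon\sum_c\sigma_cg_c^2\le\frac{50}\varepsilon\sum_cg_c^2\operatorname{Var}(x_c).\qquad∎$$

Lemma 7 establishes spectral independence in the sense of Anari et al. (2020). We finish with their local-to-global argument and the random-block idea of Chen et al. (2021).

*Proof of Theorem 2.* Fix a posterior with $n'$ unobserved variables, and an arbitrary function $\varphi$. For a set $A$ of unobserved variables, let $\mathcal V(A)=\mathbb E\operatorname{Var}(\varphi\mid x_{V\setminus A})$. We must show that $\operatorname{Var}\varphi\le C\sum_i\mathcal V(\{i\})$.

Let $|A|=k\ge2$ and condition on $x_{V\setminus A}$. By Lemma 7, the correlation matrix has norm at most $C_k=\min(50/\varepsilon,(k+1)/2)$. Under this conditioning,

$$\sum_{i\in A}\operatorname{Var}\mathbb E[\varphi\mid x_i]=\sum_{i\in A}\frac{\operatorname{Cov}(\varphi,x_i)^2}{\operatorname{Var}x_i}\le C_k\operatorname{Var}\varphi .$$

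By the law of total variance, the average of $\mathcal V(A\setminus\{i\})$ over $i\in A$ is at least $(1-C_k/k)\mathcal V(A)$. Since $C_k/k\le3/4$, we have $1-C_k/k\ge\exp(-2C_k/k)$. So a uniform $l$-subset $A'$ of $A$, with $l\ge1$, satisfies

$$\mathcal V(A)\le(k/l)^{100/\varepsilon}\,\mathbb E\,\mathcal V(A'). \tag{9}$$

Taking $l=1$ settles the case $n'<100$.

Otherwise, let $A$ be a uniform set of $\lceil n'/100\rceil$ unobserved variables. Call it *light* if $\sum_{j\in A}\rho_{ij}^2\le0.04$ for every $i$. Each such sum has mean at most $0.02$ and terms at most $\rho^2$. By the Chernoff bound for sampling without replacement (Hoeffding, 1963), $A$ fails to be light with probability at most $n\exp(-1/(200\rho^2))\le n^{-100/\varepsilon}$.

We use the following form of Dobrushin's criterion (Wu, 2006). Suppose $|\partial_i\partial_jH|\le M_{ij}$ throughout the cube for all distinct $i,j\in A$, where $M$ is nonnegative and $\|M\|<1$. Then $\mathcal V(A)\le(1-\|M\|)^{-1}\sum_{i\in A}\mathcal V(\{i\})$.

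For light $A$, Lemmas 1 and 3 supply such an $M$. Indeed $\sum_{f\ne e}K_{ef}^2\le1/4$, so

$$\|M\|\le2\sqrt{0.04}+\lambda/2+O(\zeta)\le0.9 .$$

For all other $A$, use (9) with $l=1$. Together these give $\mathbb E\,\mathcal V(A)\le11\sum_i\mathcal V(\{i\})$. One more application of (9) proves the gap bound with $C=11\cdot100^{100/\varepsilon}$.

Finally, start each unobserved variable at a mode of $P_v$. This state has posterior probability at least $2^{-n}\exp(-2\rho n)$, which gives the stated number of steps. The FPRAS follows from Section 2.1. ∎

### 4.4 Dependencies of Constant Strength

Edges that rarely appear in $T$ should count for less. If we give up the sharp constant, we can replace $\lambda$ by $\Delta$ and drop the logarithmic condition.

**Theorem 3.** There is an absolute constant $\Delta_*>0$ with the following property. If $\rho\le1/10$ and $\Delta\le\Delta_*$, then for all evidence the Gibbs sampler has spectral gap $\Omega(1/n)$, and $\Pr(\mathbf o)$ has an FPRAS.

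The proof is in Appendix A.5. By Theorem 1, $\Delta_*$ cannot exceed $2/3$ unless NP = RP. The uniform mixture of all $n^{n-2}$ trees has $\Delta\le2\rho^2$, so it is tractable whenever its strengths are below an absolute constant.

## 5 CONCLUSION

For binary MoAT models with individually weak dependencies, approximate inference changes from polynomial-time to NP-hard at $\lambda=4/5$. The Gibbs sampler reaches this threshold, whatever the edge weights and the evidence.

Our sharp result does not cover the critical value itself, categorical variables, or strengths larger than $\zeta/\log n$. The constant $C$ in Theorem 2 also grows exponentially in $1/\varepsilon$. We conjecture that the threshold for $\Delta$ tends to $2/3$ as $\rho\to0$, but have proved this only up to a constant factor.

## References

- P. Alimonti and V. Kann (2000). Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*
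- N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong (2024). Universality of spectral independence with applications to fast mixing in spin glasses. *SODA*; arXiv:2307.10466.
- N. Anari, K. Liu and S. Oveis Gharan (2020). Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*.
- R. Burton and R. Pemantle (1993). Local characteristics, entropy and limit theorems for spanning trees and domino tilings via transfer-impedances. *Ann. Probab.*
- Z. Chen, K. Liu and E. Vigoda (2021). Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. *STOC*.
- R. Eldan, F. Koehler and O. Zeitouni (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*.
- A. Galanis, A. Kalavasis and A. V. Kandiros (2024). On sampling from Ising models with spectral constraints. arXiv:2407.07645.
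- O. Gurel-Gurevich, A. Nachmias and S. Sachdeva (2026). A tight bound on localization of electrical flows. Preprint.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- M. Jerrum, L. Valiant and V. Vazirani (1986). Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*
- H. Kesten and B. Stigum (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*
- M. Meilă and T. Jaakkola (2006). Tractable Bayesian learning of tree belief networks. *Stat. Comput.*
- F. Otto and M. Reznikoff (2007). A new criterion for the logarithmic Sobolev inequality and two applications. *J. Funct. Anal.*
- A. Schild, S. Rao and N. Srivastava (2018). Localization of electrical flows. *SODA*.
- N. R. Selvam, H. Zhang and G. Van den Broeck (2023). Mixtures of all trees. *AISTATS*.
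- A. Sly (2010). Computational transition at the uniqueness threshold. *FOCS*.
- A. Sly and N. Sun (2012). The computational hardness of counting in two-spin models on d-regular graphs. *FOCS*.
- D. Weitz (2006). Counting independent sets up to the tree threshold. *STOC*.
- L. Wu (2006). Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Ann. Probab.*

## A Complete Proofs

### A.1 Proof of Lemma 2

In one $d$-ary tree, let $Y_j$ be $d^{-j/2}$ times the sum of the variables at depth $j$. Given depth $j-1$, these variables are independent with variance $1-\alpha/d$, and $Y_j$ has mean $\sqrt\alpha\,Y_{j-1}$.

By Hoeffding's lemma, the conditional log-moment generating function of $Y_j-\sqrt\alpha\,Y_{j-1}$ at $h$ is at most $h^2/2$. By Taylor expansion it tends to $h^2/2$ as $d\to\infty$, uniformly in the conditioning. Therefore

$$\Lambda_d(h):=\log\mathbb E\exp(hY_k)\le\Lambda(h):=\tfrac\tau2h^2+\log\cosh(\alpha^{k/2}h),$$

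and $\Lambda_d\to\Lambda$ pointwise.

Let $\psi(h)=\Lambda(h)-h^2/(2\beta)$. By (4), $\psi''(0)>0$ and $\psi$ tends quadratically to $-\infty$. Its derivative is strictly concave on $(0,\infty)$. So $\psi$ has exactly two maximizers $\pm h_*$, both nondegenerate. With $\psi_*=\psi(h_*)$, there is $c>0$ such that

$$\psi(h)\le\psi_*-c(|h|-h_*)^2\quad\text{for all }h .$$

For small $\eta$ and $L\ge\eta^{-2}$, the matrix $M$ is positive definite and $M^{-1}=\beta^{-1}I+\eta\beta^{-2}A_G+O(\eta^2)$ in norm. For $h\in\mathbb R^m$, this gives

$$\Psi(h):=\sum_a\Lambda(h_a)-\tfrac12h^\top M^{-1}h=\sum_a\psi(h_a)-\frac\eta{2\beta^2}h^\top A_Gh+O(\eta^2\|h\|^2).$$

Let $F$ be the claimed value of $N^{-1}\log\Xi$, without its error term. For $s\in\{\pm1\}^m$ we have $-\frac12s^\top A_Gs=2\operatorname{cut}(s)-3m/2$.

*Lower bound.* For every $h$,

$$S^\top MS/2N\ge h\cdot S-\tfrac N2h^\top M^{-1}h .$$

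Take $h=h_*s$ for a maximum cut $s$, and take $d$ so large that $\Lambda(h_*)-\Lambda_d(h_*)\le\eta^2$. Then $N^{-1}\log\Xi\ge F-O(\eta^2m)$.

*Upper bound.* Write any $h$ as $h_*s+g$, where $s$ is its sign vector. For small $\eta$,

$$\Psi(h)\le F-c\|g\|^2+O\bigl(\eta\sqrt m\|g\|+\eta\|g\|^2+\eta^2m\bigr)\le F-\tfrac c2\|g\|^2+O(\eta^2m).$$

The Gaussian integral identity, summed over the $2^m$ sign vectors, gives

$$\Xi\le\frac{(N/2\pi)^{m/2}}{\sqrt{\det M}}\int\exp(N\Psi(h))\,dh\le\exp\bigl(NF+O(N\eta^2m)+O(m)\bigr).$$

Taking $N\ge\eta^{-2}$ finishes the proof. ∎

### A.2 Proof of Lemma 3

For every weighted graph on $n$ vertices, the entrywise absolute value $|K|$ has spectral norm $O(\log n)$ (Gurel-Gurevich et al., 2026). The earlier $O(\log^2n)$ bound of Schild et al. (2018) gives Theorem 2, with the same threshold, for $\rho\le\zeta/\log^2n$.

Put $r=\exp(\rho)-1$. By (2), whenever $\|z\|_\infty\le\rho$ we have, entrywise,

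$$|K(z)-K|\le F:=r|K|+(1+r)\sum_{k\ge1}r^k|K|^{k+1}.$$

The rows of $|K|$ have Euclidean norm at most 1, so those of $F$ have norm $O(\zeta)$. Thus $|K_{ef}(z)^2-K_{ef}^2|\le M_{ef}:=F_{ef}(2|K_{ef}|+F_{ef})$. The matrix $M$ is symmetric, and its row sums are $O(\zeta)$ by Cauchy–Schwarz. By (3), we may take

$$\mathcal R_{ij}=O(\rho)\,\kappa_{ij}\rho_{ij}+\sum_{e\ni i,\ f\ni j}M_{ef}\rho_e\rho_f .$$

Lemma 1 bounds its norm by $O(\zeta)$. ∎

### A.3 Proof of Lemma 4

Let $h=\min|h_c|$ and $y=\sinh h$. Then $\sigma_c=\operatorname{sech}^2h$ and $1-m_c^2\ge\operatorname{sech}^2(h+0.4)$. Moreover,

$$\cosh(h+0.4)\le1.09(1+y^2/2)+0.42y\le1.19(1+y^2)=1.19\cosh^2h,$$

because $0.645y^2-0.42y+0.1$ has negative discriminant. Since $0.7\cdot1.19^2<1$, the first claim follows.

The mean $\mathbb E_Wx_c$ lies in the range of $\tanh h_c$, so $\operatorname{Var}_W(x_c)$ lies in the range of $s_c$. The variance bounds follow because $\log\operatorname{sech}^2$ is 2-Lipschitz.

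Finally, suppose $c\prec c'$. Then $\operatorname{Cov}_W(x_c,x_{c'})=\operatorname{Cov}_W(\tanh h_c,x_{c'})$. The function $\tanh h_c$ stays within $\sigma_c/5$ of a constant. Also $\mathbb E_W|x_{c'}-\mathbb E_Wx_{c'}|=\operatorname{Var}_W(x_{c'})\le\sigma_{c'}$. The covariance bound follows. ∎

### A.4 Proof of Lemma 5

Here $o(1)$ denotes a quantity that tends to zero with $\zeta$ for fixed $\varepsilon$, uniformly in everything else. The left side of (7) is $\sum_{i\ne j}b_{ij}v_iv_j$.

**Step 1: edge notation.** If $e=\{c,j\}$ with $c\prec j$, call $c$ its *tail* and $j$ its *head*. For such an edge, write

$$\partial_jz_e=\rho_e(p_e+q_ex_c),\qquad |p_e|+|q_e|\le1,$$

so that $a_{cj}=\kappa_e\rho_eq_e$. Define $u_e=\rho_ev_j$, and define $\omega_e\ge0$ by

$$\omega_e^2=(|p_e|+|q_e|m_c)^2+\tfrac15q_e^2\sigma_c^2 .$$

Sums involving $u_e$ run over edges with a tail. We have $\sum_eu_e^2\le\lambda\|v\|^2$. By Lemma 4, the vector $|p_e|(1,0)+|q_e|(m_c,\sqrt{0.7}\,\sigma_c)$ lies in the unit disc. That is,

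$$\omega_e^2+\tfrac12q_e^2\sigma_c^2\le1. \tag{10}$$

**Step 2: expanding the interactions.** Fix $i\ne j$ and let $W=W_i\cup W_j$. Insert Lemma 3 into (5), and replace $\partial_ih_c\,\partial_jh_c$ by $a_{ci}a_{cj}$. After multiplying by $v_iv_j$ and summing, the errors total at most

$$o(1)\|v\|^2+\sum_{c\in S}\sigma_c(2A_cB_c+B_c^2).$$

What remains of $\partial_i\partial_j\Phi_W-a_{ij}$ is

$$-\sum_{e\ni i,\ f\ni j,\ e\ne f}K_{ef}^2\,\mathbb E_W[\partial_iz_e\,\partial_jz_f]+\sum_{c\notin W}a_{ci}a_{cj}\,\mathbb E_Ws_c .$$

Write $e=\{c,i\}$ and $f=\{c',j\}$. There are three cases.

- *Case 1: $c\in W$ or $c'\in W$.* The term is at most $K_{ef}^2\rho_e\rho_f$ in absolute value.
- *Case 2: $c,c'\notin W$ and $c\ne c'$.* Split the expectation into a product of means and a covariance. Lemma 4 and Cauchy–Schwarz bound the term by $K_{ef}^2\rho_e\rho_f\omega_e\omega_f$.
- *Case 3: $c=c'\notin W$.* Combine the term with $a_{ci}a_{cj}\mathbb E_Ws_c$. Conditioning on the variables after $c$ shows that the result is $\rho_e\rho_f$ times
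$$(\kappa_e\kappa_f-K_{ef}^2)\,q_eq_f\,\mathbb E_Ws_c-K_{ef}^2\,\mathbb E_W\bigl[(p_e+q_e\tanh h_c)(p_f+q_f\tanh h_c)\bigr].$$
By (1), the displayed expression is at most $\mathbb P(e,f\in T)+K_{ef}^2\omega_e\omega_f$ in absolute value.

Case 3 accounts for every nonzero term of the second sum. All three bounds are independent of $x_W$. Each ordered pair $(e,f)$ occurs in Cases 2 and 3 for at most one $(i,j)$, namely its pair of heads. So the terms containing $\omega$ contribute at most

$$\sum_{e\ne f}K_{ef}^2\,\omega_eu_e\,\omega_fu_f\le\sum_e\kappa_e(1-\kappa_e)\omega_e^2u_e^2 .$$

**Step 3: the other terms are negligible.** For Case 1, by symmetry we may restrict to $W=W_i$ and double. Goodness, (6) and $v=1$ on $U$ give $\sum_i\ell_iv_i^2\le D\|v\|^2$. By Cauchy–Schwarz and (1), the contribution is at most

$$2\sum_i\sum_{(e,f)\in\mathcal P_i}\sum_{j\in f}K_{ef}^2\,\rho v_i\,\rho_fv_j\le2\Bigl(2\rho^2\sum_i\ell_iv_i^2\Bigr)^{1/2}\bigl(2\lambda\|v\|^2\bigr)^{1/2}\le4\rho\sqrt D\,\|v\|^2 .$$

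For the probabilities in Case 3, let $n_c$ count the edges of $T$ with tail $c$. By (1) and (6), $\mathbb En_c\le D$ and $\mathbb En_c^2\le2D^2$. If $T$ contains both $\{c,i\}$ and $\{c,j\}$, then $i\to c$ or $j\to c$. So the contribution is at most

$$2\sum_c\sum_{\substack{i,j\succ c\\ i\ne j}}\mathbb P\bigl(i\to c,\ \{c,j\}\in T\bigr)u_{ci}u_{cj}\le2\Bigl(\sum_{c\prec i}u_{ci}^2\,\mathbb E[\mathbf 1_{i\to c}n_c]\Bigr)^{1/2}\Bigl(D\sum_eu_e^2\Bigr)^{1/2}.$$

For fixed $i$, two more applications of Cauchy–Schwarz give

$$\sum_{c\prec i}\rho_{ci}^2\,\mathbb E[\mathbf 1_{i\to c}n_c]\le\sqrt2D\rho\sum_c\rho_{ci}\sqrt{\kappa_{i\to c}}\le2D\rho .$$

The contribution is therefore at most $3D\sqrt\rho\,\|v\|^2$. Altogether,

$$\sum_{i\ne j}b_{ij}v_iv_j\le\sum_e\kappa_e(1-\kappa_e)\omega_e^2u_e^2+\sum_c\sigma_c(2A_cB_c+B_c^2)+o(1)\|v\|^2. \tag{11}$$

**Step 4: the cost of an edge.** For $e$ with tail $c$ and head $j$, put $k_e=\kappa_{c\to j}$ and $k'_e=\kappa_{j\to c}$. Since $j$ has at most one parent, $\sum_ek'_eu_e^2\le\rho^2\|v\|^2$.

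We have $A_c\le A'_c+A''_c$, where $A'_c=\sum k_e|q_e|u_e$ and $A''_c=\sum k'_eu_e$, both summed over the edges with tail $c$. By (6), $\sum_c(A''_c)^2\le D\rho^2\|v\|^2$.

The numbers $k_f$ with tail $c$ sum to at most 1. Hence $\sum_fk_f^2\le k_e^2+(1-k_e)^2$ for each $e$ with that tail. Writing $\chi_e=k_e(1-k_e)\in[0,1/4]$, Cauchy–Schwarz gives

$$(A'_c)^2\le\sum_{e\text{ with tail }c}(1-2\chi_e)q_e^2u_e^2 .$$

In particular $\sum_cA_c^2\le(\lambda+o(1))\|v\|^2\le\|v\|^2$, which is the first claim.

Since $\kappa_e(1-\kappa_e)\le\chi_e+k'_e$ and $\omega_e\le1$, we also obtain

$$\sum_e\kappa_e(1-\kappa_e)\omega_e^2u_e^2+\frac14\sum_c\sigma_c^2A_c^2\le\sum_e\Bigl[\chi_e\omega_e^2+\frac{1-2\chi_e}4\,q_e^2\sigma_{\operatorname{tail}(e)}^2\Bigr]u_e^2+o(1)\|v\|^2 .$$

The bracket is affine in $\chi_e$. It is at most $1/4$ at $\chi_e=0$, and by (10) it is at most $1/4$ at $\chi_e=1/4$. So the right side is at most $(\lambda/4+o(1))\|v\|^2$. This is at most $\gamma\|v\|^2$, because $\lambda/4\le\gamma-\varepsilon/8$. Combining this bound with (11) proves (7). ∎

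### A.5 Proof of Theorem 3

We use Theorem 2 of Anari et al. (2024), which concerns positive distributions on $\{\pm1\}^n$. Suppose the multilinear extension of the log-density has Hessian of norm at most a certain absolute constant at every point of $\{\pm1\}^n$. Then the Gibbs sampler has spectral gap $\Omega(1/n)$.

Fix $x\in\{\pm1\}^n$. That Hessian has zero diagonal. Its $(i,j)$ entry is an average of $\partial_i\partial_jH(x')$ over points $x'\in[-1,1]^n$ that agree with $x$ outside $\{i,j\}$.

Let $\varrho=\operatorname{diag}(\rho_e)$ and $X=\varrho^{1/2}K(z(x))\varrho^{1/2}$, so that $\|X\|\le0.1$. Let $P,Q$ be the coordinate projections onto the edges at $i$ and at $j$. Apply (2) with base weights $w_e\exp z_e(x)$ and perturbation $z(x')-z(x)$. Then $R=\varrho\Sigma$, where $\Sigma$ is diagonal, is supported on the edges at $i$ or $j$, and has norm at most 3.

Write $\Sigma=P\Sigma+Q(I-P)\Sigma$ in the first factor of $(\Sigma X)^k$. The Frobenius norms $t_k=\|PX(\Sigma X)^kQ\|_F$ then satisfy

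$$t_k\le0.3\,t_{k-1}+0.3^k\,t_0 .$$

Hence $\sum_kt_k=O(t_0)$, and (2) gives

$$\sum_{e\ni i,\ f\ni j}K_{ef}(z(x'))^2\rho_e\rho_f\le O(1)\sum_{e\ni i,\ f\ni j}K_{ef}(z(x))^2\rho_e\rho_f .$$

By (3), the Hessian at $x$ is dominated entrywise by a constant multiple of

$$\kappa_{ij}\rho_{ij}+\sum_{e\ni i,\ f\ni j}K_{ef}(z(x))^2\rho_e\rho_f .$$

By Lemma 1 and (1), this matrix has norm $O(\sqrt\Delta+\Delta)$. Conditioning on evidence passes to a principal submatrix, so the cited theorem applies when $\Delta_*$ is small. Sampling and the FPRAS follow as in Theorem 2. ∎
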